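# Weighted allocations with rough weight and regression functions: exact criteria for linearization and for rates of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical weighted allocations are linear combinations of concomitants. The available central limit theorems for them require the weight function $w$ or the regression function $g$ to have locally bounded variation. We assume neither. Under tail conditions alone, a single deterministic quantity, a negative parabolic Sobolev norm of $w(s)g'(t)$ near the diagonal, decides whether the estimator is asymptotically linear in mean square. The same quantity characterizes the slower rates of convergence. Asymptotic normality follows for Lipschitz weights with no regularity of $g$, and for pairs in which both functions are nowhere differentiable. For Hölder functions with exponents $\alpha$ and $\beta$, the exact threshold is $\alpha+\beta>1$, and we find the worst-case rates at and below it.

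*Key words and phrases:* weighted allocation, concomitant, asymptotic normality, asymptotic linearity, rate of convergence.

*MSC:* Primary: 62G20, 62G30; Secondary: 60F05, 62P05.

## 1 Introduction

Weighted capital allocations (Furman and Zitikis, 2008) include the tail conditional allocation and the rules induced by the proportional hazards transform and the $S$-Gini index. Their natural estimators are linear combinations of concomitants. Central limit theorems for such statistics are due to Yang (1981), Sandström (1987) and, in the allocation setting, Gribkova and Zitikis (2017) and Gribkova et al. (2022). They run parallel to the theories of $L$-statistics (e.g., Shorack, 1972; Stigler, 1974) and of rank statistics (e.g., Chernoff and Savage, 1958; Hájek, 1968; Dupač and Hájek, 1969). Necessary and sufficient conditions are known for $L$-statistics (Mason and Shorack, 1992) and for the integrated quantile process (Beare and Kaji, 2026).

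To our knowledge, in all this work either the weight function or the function being weighted has locally bounded variation, so that the influence function is a Stieltjes integral. Bounded variation is automatic for a quantile function, but not for a regression function. In this paper we find the exact condition that replaces it.

Let $X$ be the risk of a business line and $Y$ the aggregate risk. We assume that the cumulative distribution function $F_Y$ is continuous, so that $U=F_Y(Y)$ is uniform, and we put
$$g(t)=\mathbf E[X\mid U=t],\qquad v^2(t)=\mathbf{Var}[X\mid U=t].$$
The weight $w$ is an integrable Borel function on $(0,1)$, bounded on compact subsets and extended by zero to the real line. When $\int w\neq0$, the allocation is $\Pi_w=\int wg\big/\int w$.

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Write $U_{k:n}$ for the order statistics of the variables $U_i=F_Y(Y_i)$, and $X_{[k:n]}$ for their concomitants. We consider
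$$\overline\Pi_w=\frac{\sum_{k=1}^na_kX_{[k:n]}}{n\int w},\qquad \widehat\Pi_w=\frac{\sum_{k=1}^nw\big(\frac k{n+1}\big)X_{[k:n]}}{n\int w},\qquad\text{where } a_k=n\int_{(k-1)/n}^{k/n}w .$$
The second estimator is that of Gribkova and Zitikis (2017). It depends on the values of $w$ at rational points, which have no effect on $\Pi_w$. We therefore develop the theory for the first estimator and then transfer it to the second. Put
$$T_n=T_n(w)=n^{-1/2}\sum_{k=1}^na_kX_{[k:n]}-n^{1/2}\int_0^1wg ,$$
so that $n^{1/2}(\overline\Pi_w-\Pi_w)=T_n/\int w$.

The result that we improve is Theorem 2.6 of Gribkova and Zitikis (2017). Fix $\kappa_1,\kappa_2\in[0,1)$ and let
$$b(t)=t^{-\kappa_1/2}(1-t)^{-\kappa_2/2}.$$
That theorem gives asymptotic normality of $\widehat\Pi_w$ under three assumptions. The weight $w$ is piecewise Hölder of order $r>1/2$. The function $g$ has locally bounded variation and is continuous at the jumps of $w$. Finally, near $0$ and $1$,
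$$|w(t)|+t(1-t)|w'(t)|\le cb(t),\qquad (v^2+g^2)(t)\,b^2(t)\le c\,(t(1-t))^{\delta-1}\tag{1.1}$$
for some $\delta>0$. (The statement there bounds only $v^2$, but the proof uses the bound on $g^2$ too. Some such bound is needed: when $Y=X$ is Pareto with finite variance, we have $v=0$ and yet the asymptotic variance can be infinite.)

Section 2 contains the results and Section 3 the proofs. The letter $c$ denotes positive constants that do not depend on $n$, $\varepsilon$ or the test function at hand. We write $\|\cdot\|_p$ for the $L_p$ norm of a function or of a random variable. For open intervals, $K\Subset K'$ means that the closure of $K$ lies in $K'$.

## 2 Main results

We use the following tail conditions, both of which follow from (1.1) and $\mathbf E[X^2]<\infty$.

**(T1)** $\mathbf E[X^2b^2(U)]<\infty$. Near $0$ and $1$, the function $w$ is differentiable and $|w(t)|+t(1-t)|w'(t)|\le cb(t)$.

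**(T2)** Either $\int_0^1|g(t)|b(t)(t(1-t))^{-1/2}dt<\infty$, or $w$ is twice differentiable near $0$ and $1$ with $t^2(1-t)^2|w''(t)|\le cb(t)$.

They impose no smoothness on $g$, and none on $w$ away from the endpoints.

For $K\Subset(0,1)$ and $\varepsilon>0$, consider the strip $S_{K,\varepsilon}=\{(s,t):t\in K,\ |s-t|<\varepsilon\}$. For a test function $\Phi(s,t)$ and a locally square-integrable function $\psi$ on $(0,1)$, put
$$\Lambda(\Phi)=\iint\big(w(s)g(t)-\psi(t)\big)\Phi_t\,ds\,dt,\qquad |\Phi|_\varepsilon=\varepsilon^{1/2}\big(\|\Phi_s+\Phi_t\|_2+\varepsilon^2\|\Phi_{ss}\|_2\big),$$
where the subscripts $s$ and $t$ denote partial derivatives. Our basic quantity is
$$\rho_K(\varepsilon,\psi)=\sup\big\{|\Lambda(\Phi)|:\ \Phi\in C_c^\infty(S_{K,\varepsilon}),\ |\Phi|_\varepsilon\le1\big\}.$$
Substituting $s=t+\varepsilon x$ shows what it measures. It is the distance between the distributions $w(t+\varepsilon x)g'(t)$ and $\psi'(t)$ on $K\times(-1,1)$, in the dual of the parabolic Sobolev norm $\|\partial_t\,\cdot\|_2+\|\partial_x^2\,\cdot\|_2$. The next condition therefore gives a meaning to the formula $\psi=\int w\,dg$.

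**(P)** There is a locally square-integrable $\psi$ such that $\rho_K(\varepsilon,\psi)\to0$ when $\varepsilon\to0$, for every $K\Subset(0,1)$.

**Theorem 2.1.** *Assume (T1) and (T2). There is a centred, square-integrable variable $\phi(X,Y)$ such that*
$$\Big\|T_n-n^{-1/2}\sum_{i=1}^n\phi(X_i,Y_i)\Big\|_2\to0\tag{2.1}$$
*if and only if condition (P) holds. In that case $\psi\in L_2(0,1)$,*
$$\phi(X,Y)=(X-g(U))w(U)+\psi(U)-\mathbf E[\psi(U)],\tag{2.2}$$
*and, with convergence of second moments,*
$$n^{1/2}(\overline\Pi_w-\Pi_w)\xrightarrow{law}\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{\int v^2w^2+\mathbf{Var}[\psi(U)]}{(\int w)^2}.\tag{2.3}$$

Whether or not (P) holds, the same quantity with $\psi=0$ governs the mean squared error.

**Theorem 2.2.** *Assume (T1) and (T2). Let $\ell:(0,1]\to[1,\infty)$ be non-increasing, with $\ell(\varepsilon/2)\le2^\gamma\ell(\varepsilon)$ for some $\gamma<1$ and all small $\varepsilon$. Then*
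$$\|\overline\Pi_w-\Pi_w\|_2=O\big(n^{-1/2}\ell(n^{-1/2})\big)$$
*if and only if $\rho_K(\varepsilon,0)=O(\ell(\varepsilon))$ when $\varepsilon\to0$, for every $K\Subset(0,1)$.*

The choice $\ell=1$ characterizes the root-$n$ rate. We next pass to $\widehat\Pi_w$. Recall that $w$ has finite $q$-variation on an interval if the sums $\sum|w(t_i)-w(t_{i-1})|^q$ are bounded over all its partitions. Piecewise $r$-Hölder functions have this property with $q=1/r$, and bounded monotone functions have it with $q=1$.

**Theorem 2.3.** *Assume (T1). If, for some $q<2$, the function $w$ has finite $q$-variation on compact subintervals of $(0,1)$, then $n^{1/2}\|\widehat\Pi_w-\overline\Pi_w\|_2\to0$. Theorems 2.1 and 2.2 then hold for $\widehat\Pi_w$ as well.*

Condition (P) is additive in $w$ and in $g$, and it can be checked locally.

**Theorem 2.4.** *Condition (P) holds if every point of $(0,1)$ has a neighbourhood on which one of the following is true:*

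*(a) $g$ has bounded variation, and $|dg|$-almost every point is a Lebesgue point of $w$;*

*(b) $w$ has bounded variation, $g$ is bounded, and $|dw|$-almost every point is a Lebesgue point of $g$;*

*(c) $g$ and $w$ are continuous and have finite $p$- and $q$-variation, respectively, where $p,q\ge1$ and $1/p+1/q>1$;*

*(d) $w$ and $g$ belong to the $L_2$-Sobolev spaces $H^r$ and $H^{1-r}$, respectively, for some $r\in[0,1]$;*

*(e) $w(t)=\sum_i\beta_i\cos(2\cdot4^it)$ and $g(t)=\sum_j\alpha_j\cos(4^jt)$, with absolutely summable coefficients.*

Cases (a) and (b) are of classical type, in the spirit of Stigler (1974) and Hájek (1968), respectively. In case (a), $\psi$ is the Stieltjes integral $\int w\,dg$. Hence $\mathbf{Var}[\psi(U)]$ equals the familiar $\iint w(s)w(t)(\min\{s,t\}-st)\,dg(s)\,dg(t)$ whenever that integral converges absolutely. In cases (c)–(e), both functions may be nowhere differentiable. Case (e) shows that (P) requires no particular modulus of continuity from either function: it restricts only how the two oscillate together.

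Splitting a piecewise Hölder weight into a Hölder function and a step function, and using (a)–(c), we obtain the following corollary. Its case $g_2=0$ contains the theorem of Gribkova and Zitikis (2017) quoted in Section 1.

**Corollary 2.1.** *Assume (T1) and (T2), and let $w$ be piecewise Hölder of order $r\in(1/2,1)$ on compact subintervals. Let $g=g_1+g_2$, where $g_1$ has locally bounded variation and is continuous at the discontinuities of $w$, and $g_2$ is continuous with locally finite $p$-variation for some $p<1/(1-r)$. Then (2.3) holds for $\widehat\Pi_w$.*

For the usual weights, much less is needed. Take $w(t)=\nu(1-t)^{\nu-1}$ with $\nu>1/2$. By case (d) with $r=1$, statement (2.3) holds for both estimators under the single assumption $\mathbf E[X^2(1+w^2(U))]<\infty$. For $w(t)=\mathbf 1\{t>p\}$, it suffices that $\mathbf E[X^2]<\infty$ and that $g$ be bounded near $p$, with a Lebesgue point there.

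Our last theorem shows that the threshold in (c) is exact.

**Theorem 2.5.** *Assume (T1) and (T2). Let $g$ and $w$ be locally Hölder of orders $\alpha,\beta\in(0,1)$. If $\alpha+\beta>1$, then (2.3) holds. Otherwise,*
$$\|\overline\Pi_w-\Pi_w\|_2=\begin{cases}O(n^{-1/2}\log n)&\text{when }\alpha+\beta=1,\\ O(n^{-(\alpha+\beta)/2})&\text{when }\alpha+\beta<1.\end{cases}$$
*Whenever $\alpha+\beta\le1$, there is such a pair for which this is the exact order. There is also such a pair for which $n^{1/2}(\overline\Pi_w-\Pi_w)$ is not bounded in probability.*

The necessity in Theorem 2.1 concerns the mean-square expansion (2.1). We do not claim that convergence in law alone implies (P), nor that the tail conditions are necessary.

The proofs draw on several known ideas. Negative Sobolev norms were used to control additive functionals by Kipnis and Varadhan (1986). The combination of forward and backward martingales is due to Lyons and Zheng (1988); see also Föllmer et al. (1995). Condition (P) resembles the value of a distribution at a point in the sense of Łojasiewicz (1957). The treatment of the tail bias follows Chernoff and Savage (1958), and the first alternative in (T2) is akin to a condition of Hoeffding (1973). For earlier statistical uses of $p$-variation, see Dudley and Norvaiša (1999).

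## 3 Proofs

We first collect some elementary facts. Put $D=\partial_s+\partial_t$. For $\Phi\in C_c^\infty(S_{K,\varepsilon})$, Poincaré's inequality in $s$ gives
$$\|\Phi\|_2\le2\varepsilon\|\Phi_s\|_2\le4\varepsilon^2\|\Phi_{ss}\|_2.\tag{3.1}$$
Hence multiplication by a fixed smooth function is bounded in $|\cdot|_\varepsilon$, uniformly in $\varepsilon\le1$. With the notation $[\Gamma]_\varepsilon^2=\varepsilon^{-1}\iint_{S_{K,\varepsilon}}\Gamma^2$, we also have
$$\Big|\iint\Gamma\,D\Phi\Big|\le[\Gamma]_\varepsilon|\Phi|_\varepsilon,\qquad \Big|\iint\Gamma\,\Phi_t\Big|\le(1+2/\varepsilon)[\Gamma]_\varepsilon|\Phi|_\varepsilon.\tag{3.2}$$
The two integrals coincide when $\Gamma$ depends only on $t$.

Let $\chi\in C_c^\infty(0,1)$ and $\psi^\chi(t)=\chi(t)\psi(t)-\int_0^t\chi'\psi$. The functional $\Lambda^\chi$ built from $\chi w$ and $\psi^\chi$ satisfies
$$\Lambda^\chi(\Phi)=\Lambda(\chi(s)\Phi)+\iint\psi(t)\,D\big[(\chi(s)-\chi(t))\Phi\big].$$
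The last derivative is at most $c\varepsilon(|\Phi|+|D\Phi|)$ in absolute value. Showing the pair of functions in the notation, we obtain
$$\rho_K(\varepsilon,\psi^\chi;\chi w,g)\le c\rho_K(\varepsilon,\psi;w,g)+c\varepsilon,\qquad\varepsilon\le1.\tag{3.3}$$

Next, dominated convergence gives
$$\int f f_n\to0\quad\text{whenever } f\in L_1,\ 0\le f_n\le c\text{ and }\int f_n\to0.\tag{3.4}$$

Finally, let $N(t)=\#\{i\le n:U_i\le t\}$. Stirling's formula and Hoeffding's inequality give, uniformly in $t\in K$ and for large $n$,
$$\begin{aligned}\mathbf P(N(t)=k)&\le cn^{-1/2}e^{-2|k-nt|/\sqrt n}&&\text{for all }k,\\ \mathbf P(N(t)=k)&\ge c^{-1}n^{-1/2}&&\text{when }|k-nt|\le3\sqrt n.\end{aligned}\tag{3.5}$$

**Proof of Theorems 2.1 and 2.2.** For $\psi\in L_2(0,1)$, put
$$h_k=a_kg-\psi,\qquad Z_n=n^{-1/2}\sum_{k=1}^nh_k(U_{k:n}),\qquad L_n=n^{-1/2}\sum_{i=1}^n\phi(X_i,Y_i),$$
with $\phi$ given by (2.2). Both theorems follow from three statements.

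First, for every $K\Subset(0,1)$, with $n=\lfloor\varepsilon^{-2}\rfloor$ and $\varepsilon\to0$,
$$\rho_K(\varepsilon,\psi)\le c\,(\mathbf{Var}[Z_n])^{1/2}+o(1).\tag{3.6}$$

Second, if $w$ vanishes outside $K_0\Subset K\Subset(0,1)$ and $\psi$ is constant on each side of $K_0$, then
$$\|T_n-L_n\|_2\le c\,r_n+o(1),\qquad r_n:=\sum_{j\in\mathbb Z}2^{-|j|}\rho_K(2^jn^{-1/2},\psi).\tag{3.7}$$
In this setting, (3.2) shows that $\rho_K(\delta,\psi)$ is bounded on every half-line $\delta\ge\delta_0>0$.

Third, let $\chi_\tau$ be smooth, equal to $1$ on $[\tau,1-\tau]$ and to $0$ outside $(\tau/2,1-\tau/2)$, with $|\chi_\tau^{(i)}|\le c\tau^{-i}$ for $i=0,1,2$. Then
$$\lim_{\tau\to0}\limsup_{n\to\infty}\|T_n((1-\chi_\tau)w)\|_2=0.\tag{3.8}$$

Suppose that (2.1) holds for some $\phi$, and set $\psi(t)=\mathbf E[\phi(X,Y)\mid U=t]$. Given $U_1,\dots,U_n$, the conditional expectation of the difference in (2.1) is $Z_n$ minus a constant. Thus $\mathbf{Var}[Z_n]\to0$, and (3.6) gives (P).

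Conversely, suppose that (P) holds. Let $\phi_\tau$ be given by (2.2) with $\chi_\tau w$ and $\psi^{\chi_\tau}$. By (3.3), (3.7) and dominated convergence, expansion (2.1) holds for $T_n(\chi_\tau w)$ with $\phi_\tau$. The map $\phi\mapsto n^{-1/2}\sum_i\phi(X_i,Y_i)$ is an isometry on centred variables. Hence (3.8) shows that $\phi_\tau$ is Cauchy in $L_2$ when $\tau\to0$, and that its limit satisfies (2.1). Since $\psi^{\chi_\tau}-\psi$ is constant on $[\tau,1-\tau]$, we have $\psi\in L_2(0,1)$ and the limit is (2.2). The variables $(X-g(U))w(U)$ and $\psi(U)$ are uncorrelated, so the classical central limit theorem gives (2.3).

For Theorem 2.2, take $\psi=0$. Necessity follows from (3.6) and $\mathbf{Var}[Z_n]\le\|T_n\|_2^2$. For sufficiency, fix a small $\tau$ and use (3.8). Then apply (3.3) and (3.7) to $\chi_\tau w$. Since $\gamma<1$, we have $r_n=O(\ell(n^{-1/2}))$, while $\|L_n\|_2$ is constant. It remains to prove (3.6)–(3.8).

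**Proof of statement (3.6).** For $0\le k\le n$, let
$$V_k(t)=\mathbf E\Big[\sum_{l>k}h_l(U_{l:n})\ \Big|\ N(t)=k\Big].$$
Given $N(t)=k-1$, the remaining $n-k+1$ points are independent and uniform on $(t,1)$. Conditioning on the smallest of them gives
$$V_{k-1}(t)=\frac{n-k+1}{(1-t)^{n-k+1}}\int_t^1(h_k+V_k)(z)(1-z)^{n-k}dz .$$
Thus $V_{k-1}$ is locally absolutely continuous, and
$$V_{k-1}'=-\lambda_kJ_k,\qquad\text{where }\lambda_k(t)=\frac{n-k+1}{1-t},\quad J_k=h_k+V_k-V_{k-1}.\tag{3.9}$$

The conditional expectation of $n^{1/2}Z_n$ given $(N(u))_{u\le t}$ is $\sum_{k\le N(t)}h_k(U_{k:n})+V_{N(t)}(t)$. This is a square-integrable martingale with jumps $J_k(U_{k:n})$. The density of $U_{k:n}$ is $\lambda_k(t)\mathbf P(N(t)=k-1)$. With $A_k=\{t\in K:|k-1-nt|\le3\sqrt n\}$, bound (3.5) therefore yields
$$n\mathbf{Var}[Z_n]\ge\sum_k\mathbf E[J_k^2(U_{k:n})]\ge c^{-1}n^{1/2}\sum_k\int_{A_k}J_k^2.\tag{3.10}$$

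Take $\Phi\in C_c^\infty(S_{K,\varepsilon})$, and let $f_k(t)=n\int_{(k-1)/n}^{k/n}\Phi(s,t)\,ds$ be its average over the $k$th cell. For small $\varepsilon$, we have $f_k=0$ unless $1<k<n$. Summation by parts, integration by parts and (3.9) give
$$\begin{aligned}\sum_k\int h_kf_k'&=\sum_k\int\big(J_kf_k'+V_{k-1}(f_k-f_{k-1})'\big)\\&=\sum_k\int_{A_k}J_k\big(f_k'+\lambda_k(f_k-f_{k-1})\big).\end{aligned}\tag{3.11}$$

The function $f_k'+n(f_k-f_{k-1})$ is the cell average of $\Phi_t(s,t)+n(\Phi(s,t)-\Phi(s-1/n,t))$. The latter differs from $D\Phi$ by at most $\|\Phi_{ss}\|_2/n$ in $L_2$. Also, $|\lambda_k-n|\le c\sqrt n$ on $A_k$. Using (3.1), we obtain
$$\Big(\frac1n\sum_k\|f_k'+\lambda_k(f_k-f_{k-1})\|_2^2\Big)^{1/2}\le\|D\Phi\|_2+\frac{\|\Phi_{ss}\|_2}n+\frac{c\|\Phi_s\|_2}{\sqrt n}\le c\varepsilon^{-1/2}|\Phi|_\varepsilon .$$
By (3.10), (3.11) and the Cauchy–Schwarz inequality,
$$\Big|\frac1n\sum_k\int h_kf_k'\Big|\le c(\mathbf{Var}[Z_n])^{1/2}|\Phi|_\varepsilon .$$

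Let $\bar w$ equal $a_k$ on the $k$th cell, and put $\Gamma(s,t)=(w-\bar w)(s)g(t)$. Then
$$\Lambda(\Phi)-\frac1n\sum_k\int h_kf_k'=\iint\Gamma\,D\Phi-\iint\Gamma\,\Phi_s .$$
Since $w-\bar w$ has mean zero on each cell, we may subtract from $\Phi_s$ its cell averages. What remains is supported in $S_{K,2\varepsilon}$ and has norm at most $\|\Phi_{ss}\|_2/n$. The right-hand side is thus bounded by $c[\Gamma]_{2\varepsilon}|\Phi|_\varepsilon$. Near $K$, the functions $w-\bar w$ are uniformly bounded and tend to $0$ in $L_2$. Hence $[\Gamma]_{2\varepsilon}\to0$ by (3.4), and (3.6) follows.

**Proof of statement (3.7).** Put $\varepsilon=n^{-1/2}$ and choose $K_0\Subset K_1\Subset K$. We may replace $X$ by $X\mathbf 1\{U\in K_1\}$, for the following reasons. The sum $L_n$ does not change. An observation with $U_i\notin K_1$ receives a non-zero score with exponentially small conditional probability, so $T_n$ changes by $o(1)$ in $L_2$. The quantity $\rho_K(\delta,\psi)$ is unchanged for small $\delta$, so $r_n$ changes by $o(1)$.

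Thus $g=0$ outside $K_1$. Extend $\psi$ to $\mathbb R$ by its two constant values, and fix $\zeta\in C_c^\infty(K)$ equal to $1$ on $K_1$. Then $\Lambda(\Phi)=\Lambda(\zeta(t)\Phi)$ for all $\Phi\in C_c^\infty(\mathbb R^2)$. We may assume $r_n<\infty$.

*Part 1: a representation of $\Lambda$.* Let $m(s,t)=e^{|s-t|/\varepsilon}$ and
$$|\Phi|_*^2=\varepsilon\iint_{\mathbb R\times K}\big((D\Phi)^2+\varepsilon^4\Phi_{ss}^2\big)m .$$
Integration by parts on each half-line gives $\int f^2e^{|x|}dx\le4\int f'^2e^{|x|}dx$ for $f\in C_c^\infty(\mathbb R)$. Consequently,
$$\varepsilon\iint_{\mathbb R\times K}(\Phi^2+\varepsilon^2\Phi_s^2)m\le c|\Phi|_*^2 .$$

Take a smooth partition of unity $(\eta_j)_{j\ge0}$ on $\mathbb R$ with uniformly bounded first and second derivatives. Let $\eta_j$ be supported in $|x|<2^{j+1}$ and, when $j\ge1$, also in $|x|>2^{j-1}$. The operator $D$ annihilates functions of $s-t$, and so
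$$\big|\zeta(t)\eta_j((s-t)/\varepsilon)\Phi\big|_{2^{j+1}\varepsilon}\le c\,2^{5j/2}e^{-2^{j-2}}|\Phi|_* .$$
Summing over $j$ gives $|\Lambda(\Phi)|\le cr_n|\Phi|_*$. By the Hahn–Banach and Riesz theorems, there are functions $G$ and $H$, vanishing outside $\mathbb R\times K$, such that for all $\Phi\in C_c^\infty(\mathbb R^2)$
$$\Lambda(\Phi)=\iint\big(G\,D\Phi+n^{-1}H\,\Phi_{ss}\big),\qquad \varepsilon^{-1}\iint\frac{G^2+H^2}m\le cr_n^2.\tag{3.12}$$

*Part 2: a pathwise identity.* Let $\vartheta\in C_c^\infty(-1,1)$ be an even probability density with $\sum_k\vartheta(z-k)=1$. Put $\iota=\mathbf 1_{(-1,0]}$ and $\theta=\vartheta*\iota$, so that $\theta'(z)=\vartheta(z+1)-\vartheta(z)$. For a bounded, compactly supported kernel $\omega$, write
$$G_k[\omega](t)=n\int\omega(ns-k)G(s,t)\,ds,$$
and define $H_k[\omega]$ and $w_k[\omega]$ likewise. In particular, $a_k=w_k[\iota]$. For any array, let $\nabla J_k=J_k-J_{k-1}$.

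Insert $\Phi=n\theta(ns-k)f(t)$ into (3.12), with $f\in C_c^\infty(\mathbb R)$ arbitrary. In the sense of distributions, this gives
$$\big(w_k[\theta]g-\psi-G_k[\theta]\big)'=n\nabla B_k,\qquad B_k:=G_k[\vartheta]+H_k[\vartheta'].\tag{3.13}$$

If $\sum_k\omega(z-k)=0$, then $\omega^\sharp(z)=\sum_{j\ge0}\omega(z+j)$ is bounded and compactly supported. It satisfies $G_k[\omega]=\nabla G_k[\omega^\sharp]$ and $\int\omega^\sharp=\int z\,\omega(z)\,dz$. This applies to the kernels $\iota-\theta$, $\theta-\vartheta$ and $\vartheta'$. Define
$$e_k=w_k[(\iota-\theta)^\sharp],\qquad I_k=e_kg+G_k[(\theta-\vartheta)^\sharp]-H_k[(\vartheta')^\sharp].$$
Then (3.13) says that, for some constants $c_k$ and almost every $t$,
$$h_k(t)=B_k(t)+\nabla I_k(t)+n\int_{-\infty}^t\nabla B_k+c_k.\tag{3.14}$$

For arrays $J=(J_k)$ of functions vanishing outside $K$, let
$$\langle J\rangle^2=\varepsilon\sum_{k\in\mathbb Z}\int J_k^2(t)e^{-\varepsilon|k-nt|}dt .$$
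By (3.12) and the Cauchy–Schwarz inequality, $\langle G[\omega]\rangle+\langle H[\omega]\rangle\le cr_n$ for each fixed $\omega$. The kernel $(\iota-\theta)^\sharp$ has integral zero because $\vartheta$ is even. Hence $|e_k|\le c$ and
$$\frac1n\sum_k|e_k|\le c\sup_{|y|\le c/n}\|w(\cdot+y)-w\|_1\to0 .$$
By (3.4), this implies $\langle eg\rangle\to0$. Therefore
$$\langle B\rangle+\langle I\rangle\le cr_n+o(1).\tag{3.15}$$

For a vector $u=(u_1<\dots<u_n)$ with counting function $N_u(t)=\#\{k:u_k\le t\}$, put
$$M^+(J,u)=\sum_{k=1}^nJ_k(u_k)-n\int J_{N_u(t)+1}(t)\,dt,\qquad M^-(J,u)=\sum_{k=1}^nJ_k(u_k)-n\int J_{N_u(t)}(t)\,dt .$$
We sum (3.14) over $k$ and use $\sum_{k:u_k>t}\nabla B_k=B_n-B_{N_u(t)}$. This gives
$$\sum_{k=1}^nh_k(u_k)=C_n+M^-(B+I,u)-M^+(I_{\cdot-1},u),\tag{3.16}$$
where $C_n=\sum_{k=1}^nc_k+n\int B_n$ does not depend on $u$. The identity holds almost surely for every random $u$ whose coordinates have densities.

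*Part 3: two choices of $u$.* First take $u=(U_{k:n})_{k\le n}$. We claim that
$$\|M^\pm(J,u)\|_2\le cn^{1/2}\langle J\rangle.\tag{3.17}$$
The process $\mathcal M(t)=N(t)-\int_0^t(n-N(z))(1-z)^{-1}dz$ is a martingale whose predictable variation is the subtracted integral (Shorack and Wellner, 1986, Chapter 6). We have
$$M^+(J,u)=\int J_{N(t-)+1}(t)\,d\mathcal M(t)+\int J_{N(t)+1}(t)\frac{nt-N(t)}{1-t}\,dt .$$
The second moment of this sum is at most
$$c\int_K\mathbf E\big[J_{N(t)+1}^2(t)\big(n+(N(t)-nt)^2\big)\big]dt,$$
which is at most $cn\langle J\rangle^2$ by (3.5). The reflection $t\mapsto1-t$, $k\mapsto n+1-k$ preserves the law of $u$, interchanges $M^+$ and $M^-$, and changes $\langle J\rangle$ by a bounded factor. This proves (3.17).

To identify $C_n$, take $u^*_k=k/n+\varepsilon\xi$, where $\xi$ has density $\vartheta$. The density of $u_k^*$ is $d(t-k/n)$, where $d(x)=\varepsilon^{-1}\vartheta(x/\varepsilon)$ satisfies $|d'|\le cn$. For $t\in K$ and large $n$,
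$$n\mathbf P(N_{u^*}(t)=k)=n\int_{t-(k+1)/n}^{t-k/n}d(x)\,dx .$$
This differs from each of $d(t-k/n)$ and $d(t-(k+1)/n)$ by at most $c$, and all three vanish when $|t-k/n|>2\varepsilon$. Hence
$$|\mathbf E[M^\pm(J,u^*)]|\le c\sum_{k=0}^{n+1}\int_{|t-k/n|\le3\varepsilon}|J_k(t)|\,dt\le cn^{1/2}\langle J\rangle.\tag{3.18}$$

Write $f_\delta(t)=\mathbf E[f(t+\delta\xi)]$ for the mollification of a function $f$. Statements (3.15)–(3.18) imply
$$\|Z_n-z_n\|_2\le cr_n+o(1),\qquad z_n:=n^{-1/2}\sum_{k=1}^n(a_kg_\varepsilon-\psi_\varepsilon)(k/n).\tag{3.19}$$

*Part 4: the centring and the residuals.* Continuity of translations in $L_1$ gives $\varepsilon(\|g_\varepsilon'\|_1+\|\psi_\varepsilon'\|_1)\to0$. Therefore
$$z_n=n^{1/2}\int_0^1(wg_\varepsilon-\psi_\varepsilon)+o(1).$$
For small $\varepsilon$ we have $\int_0^1\psi_\varepsilon=\int_0^1\psi$, because $\psi$ is constant near each endpoint and $\mathbf E[\xi]=0$.

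Next, the function $\Xi(x)=\int_{-\infty}^x(\vartheta(z)-2\vartheta(2z))dz$ is odd and belongs to $C_c^\infty(-1,1)$. For $\Phi=\zeta(t)\Xi((t-s)/\delta)$, we thus have $\Lambda(\Phi)=\int w(g_\delta-g_{\delta/2})$ and $|\Phi|_\delta\le c\delta$. Summing over $\delta=2^{-j}\varepsilon$, $j\ge0$, gives $n^{1/2}|\int w(g_\varepsilon-g)|\le cr_n$. So (3.19) remains true with $z_n$ replaced by $n^{1/2}\int_0^1(wg-\psi)$.

Finally, with $R_i$ the rank of $U_i$,
$$T_n-L_n=Z_n-n^{1/2}\int_0^1(wg-\psi)+n^{-1/2}\sum_{i=1}^n(X_i-g(U_i))(a_{R_i}-w(U_i)).$$
Conditioning on $U_1,\dots,U_n$ shows that the last term has second moment $\mathbf E[v^2(U_1)(a_{R_1}-w(U_1))^2]$. The variables $a_{R_1}-w(U_1)$ are uniformly bounded. They tend to $0$ in $L_2$ when $w$ is continuous, and hence in general, because $\|a_{R_1}\|_2\le\|w\|_2$. By (3.4), the second moment tends to $0$. This proves (3.7).

**Proof of statement (3.8).** By symmetry, it is enough to treat $w^0=(1-\chi_\tau)w\mathbf 1_{(0,1/2)}$ for small $\tau$. The constants below do not depend on $\tau$. The function $w^0$ vanishes beyond $\tau$ and inherits the derivative bounds assumed for $w$. Its scores satisfy, for large $n$,
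$$|a^0_k|+k|\nabla a_k^0|\le c\,b(k/n)\mathbf 1\{k\le2\tau n\}.$$
We also use
$$b(s)\le c\,b(t)(1+t/s)^{1/2},\qquad 0<s\le1/2,\quad 0<t<1.\tag{3.20}$$

Let $R-1$ be binomial with parameters $n-1$ and $t$, so that $R$ has the law of $R_1$ given $U_1=t$. Then
$$Q_n:=\frac1n\sum_{k\le2\tau n}b^2(k/n)\mathbf E[X_{[k:n]}^2]=\int_0^1(g^2+v^2)(t)\,\mathbf E[b^2(R/n);R\le2\tau n]\,dt .$$
The inner expectation is at most $cb^2(t)$, by (3.20) and $\mathbf E[nt/R]\le1$. It tends to $0$ when $t>2\tau$. Thus
$$\limsup_nQ_n\le c\int_0^{2\tau}(g^2+v^2)b^2,\tag{3.21}$$
which tends to $0$ with $\tau$.

Let $S=\sum_ka_k^0X_{[k:n]}$. Let $S^{(i)}$ be the same sum computed without the $i$th pair, using the scores $a^0_1,\dots,a^0_{n-1}$. If $R_i=k$, then
$$S-S^{(i)}=a_k^0X_{[k:n]}+\sum_{l>k}(\nabla a_l^0)X_{[l:n]} .$$
The inequality of Efron and Stein (1981) gives $\mathbf{Var}[S]\le\sum_i\mathbf E[(S-S^{(i)})^2]$. Together with Hardy's inequality $\sum_k(\sum_{l\ge k}x_l/l)^2\le4\sum_lx_l^2$, it yields $\mathbf{Var}[T_n(w^0)]\le cQ_n$.

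It remains to bound the mean. We have
$$\mathbf E[T_n(w^0)]=n^{1/2}\int_0^1g\mu_n,\qquad \mu_n(t)=\mathbf E[w^0(W)]-w^0(t),$$
where $W=(R-V)/n$ and $V$ is uniform on $(0,1)$ and independent of $R$. Since $\mathbf E[(R-V)^{-1/2}\mid R]\le2$, bound (3.20) gives $|\mu_n(t)|\le cb(t)$ when $nt\le1$.

When $nt>1$, we have $|\mathbf E[W]-t|\le1/n$ and $\mathbf E[(W-t)^2]\le ct/n$. Moreover, by (3.20) and Chernoff's bound,
$$\mathbf E\big[|w^0(W)|+b(t);\,W<t/2\big]\le c\,b(t)(nt)^{1/2}e^{-nt/c}.\tag{3.22}$$
On the event $W\ge t/2$ we use the mean value theorem, and obtain $|\mu_n(t)|\le cb(t)(nt)^{-1/2}$. Under the second alternative in (T2), Taylor's formula improves this to $cb(t)(nt)^{-1}$. By (3.22), the range $t>2\tau$ contributes $o(1)$.

Under the two alternatives in (T2), therefore, $\limsup_n|\mathbf E[T_n(w^0)]|$ is at most
$$c\int_0^{2\tau}|g(t)|b(t)t^{-1/2}dt\qquad\text{or}\qquad c\Big(\int_0^{2\tau}g^2b^2\Big)^{1/2},$$
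respectively. The second bound uses the Cauchy–Schwarz inequality and $n\int_0^\infty\min\{1,(nt)^{-2}\}dt=2$. In either case the bound tends to $0$ with $\tau$. This proves (3.8) and completes the proof of Theorems 2.1 and 2.2.

**Proof of Theorem 2.3.** Split $w$ into $\chi_\tau w$ and two tail pieces, and note that $k/(n+1)$ lies in the $k$th cell. For the left piece,
$$|w^0(k/(n+1))-a_k^0|\le ck^{-1}b(k/n)\mathbf 1\{k\le2\tau n\}.$$
By the Cauchy–Schwarz inequality, its contribution to $n^{1/2}\|\widehat\Pi_w-\overline\Pi_w\|_2$ is at most $cQ_n^{1/2}$, which is controlled by (3.21). The right piece is symmetric.

We may assume $q>1$; let $q'>2$ be the conjugate exponent. The function $\chi_\tau w$ has finite $q$-variation, so the differences between its two sets of scores are bounded in $\ell_q$. By Hölder's inequality, its contribution is at most
$$cn^{-1/2}\Big\|\Big(\sum_i|X_i|^{q'}\Big)^{1/q'}\Big\|_2\le cMn^{1/q'-1/2}+c\|X\mathbf 1\{|X|>M\}\|_2$$
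for every $M>0$. Let $n\to\infty$, then $M\to\infty$, and then $\tau\to0$.

**Proof of Theorem 2.4.** For $f\in C_c^\infty(K)$, the test function
$$\Phi(s,t)=f(t)\,\varepsilon^{-1}\vartheta((s-t)/\varepsilon)\tag{3.23}$$
satisfies $|\Phi|_\varepsilon\le c\|f'\|_2$ and $\iint\psi(t)\Phi_t=\int\psi f'$. Hence functions $\psi$ that work on overlapping intervals differ by a constant on the overlap, and they can be glued together. By a partition of unity in $t$, it suffices to consider a small interval $K$ around each point. Fix $t_0$ slightly to the left of $K$.

In cases (a) and (b), respectively, put
$$\Psi(y,t)=\int_{(t_0,t]}w(z+y)\,dg(z),\qquad \Psi(y,t)=w(t+y)g(t)-\int_{(t_0,t+y]}g(z-y)\,dw(z).\tag{3.24}$$
Integration by parts along the lines $s-t=y$ gives, in both cases,
$$\iint w(s)g(t)\Phi_t=\iint\Psi(s-t,t)\,D\Phi.\tag{3.25}$$
By (3.2),
$$\rho_K^2(\varepsilon,\Psi(0,\cdot))\le\frac1\varepsilon\int_{-\varepsilon}^\varepsilon\int_K(\Psi(y,t)-\Psi(0,t))^2\,dt\,dy .$$
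In case (a), the difference is at most $\int|w(z+y)-w(z)|\,|dg|(z)$, the integral being over a neighbourhood of $K$. This quantity is bounded, and its average over $y$ tends to $0$ by dominated convergence. Case (b) is the same with $w$ and $g$ interchanged, apart from translations of $w$ and of $\int g\,dw$, which are continuous in $L_2$.

The remaining cases follow by approximation. Write $\bar\rho(w,g)=\limsup_{\varepsilon\to0}\rho_K(\varepsilon,0;w,g)$. Suppose that there are smooth functions $w^j$ and $g^j$ such that
$$\delta_j:=\bar\rho(w-w^j,g)+\bar\rho(w^j,g-g^j)\to0.\tag{3.26}$$
By case (a), the pair $(w^j,g^j)$ satisfies (P) with some $\psi^j$, and we may take $\int_K\psi^j=0$. Testing with (3.23) gives $\|\psi^j-\psi^l\|_{L_2(K)}\le c(\delta_j+\delta_l)$. The limit $\psi$ satisfies
$$\limsup_{\varepsilon\to0}\rho_K(\varepsilon,\psi)\le\delta_j+\sqrt2\,\|\psi-\psi^j\|_{L_2(K)}\to0 .$$
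So it suffices to verify (3.26).

In cases (c) and (d), multiply $w$ and $g$ by cut-off functions equal to $1$ near $K$, so that they have compact support and the stated regularity on $\mathbb R$. Subtracting a function of $y$ from $\Psi$ does not affect (3.25). For smooth pairs we therefore have
$$\rho_K(\varepsilon,0)\le\sqrt2\,\sup_y\inf_{a\in\mathbb R}\|\Psi(y,\cdot)-a\|_{L_2(K)}\le c\|w\|\,\|g\|,\tag{3.27}$$
where the norms and the second inequality are as follows.

In case (c), choose $p_1>p$ and $q_1>q$ with $1/p_1+1/q_1>1$. Use the $q_1$- and $p_1$-variation norms, including the supremum norm. The required bound is then the inequality $|\int_{t_0}^tw\,dg|\le c\|w\|\|g\|$ of Young (1936).

In case (d), use the Sobolev norms. Multiplication by an $H^1$ function is bounded on $H^0$ and $H^1$, and so on $H^r$. Thus, for $f\in C_c^\infty(K)$,
$$\Big|\int f\,w(\cdot+y)\,g'\Big|\le\|fw(\cdot+y)\|_{H^r}\|g\|_{H^{1-r}}\le c\|f'\|_2\|w\|_{H^r}\|g\|_{H^{1-r}},$$
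and the required bound follows by duality.

Mollification does not increase these norms, so the bound $\rho_K(\varepsilon,0)\le c\|w\|\|g\|$ extends to non-smooth pairs. The mollifications of $w$ and $g$ converge in these norms; in case (c), this follows by interpolating between the supremum norm and the original variation norms. Hence (3.26) holds.

In case (e), a pair of cosines with frequencies $2\cdot4^i$ and $4^j$ has $|\Psi|\le c\,4^j/|2\cdot4^i-4^j|\le c$. Thus $\bar\rho(w,g)\le c\sum|\beta_i|\sum|\alpha_j|$, and the partial sums satisfy (3.26).

**Proof of Theorem 2.5.** The first assertion follows from Theorems 2.1 and 2.4(c). Now let $\alpha+\beta\le1$.

After a cut-off, differences of dyadic mollifications give a decomposition $w=\sum_{i\ge0}w^i$ with $\|w^i\|_\infty+2^{-i}\|(w^i)'\|_\infty\le c2^{-i\beta}$. We decompose $g$ likewise, with $\alpha$ in place of $\beta$. To each pair of pieces we apply the two formulas (3.24) and the second bound in (3.2). This gives, for small $\varepsilon$,
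$$\rho_K(\varepsilon,0)\le c\sum_{i,j\ge0}2^{-i\beta-j\alpha}\min\{2^j,2^i,1/\varepsilon\}\le c\sum_{1\le2^j\le1/\varepsilon}2^{j(1-\alpha-\beta)}.\tag{3.28}$$
Theorem 2.2, with $\ell(\varepsilon)=\log(e/\varepsilon)$ or $\ell(\varepsilon)=\varepsilon^{\alpha+\beta-1}$, yields the upper bounds.

For the lower bounds, let $Y=U$ and $X=g(U)$, with
$$g(t)=\sum_{j\ge1}2^{-j\alpha}\sin(2^jt),\qquad w(t)=C+\chi(t)\sum_{i\ge1}2^{-i\beta}\cos(2^it).\tag{3.29}$$
Here $\chi\in C_c^\infty(0,1)$ equals $1$ near the closure of $K$, and $C$ is large enough to make $w$ positive. These Weierstrass series and their partial sums have uniformly bounded Hölder norms of orders $\alpha$ and $\beta$.

Use (3.23) with $\int f=1$, taking now for $\vartheta$ an even density in $C_c^\infty(-1,1)$ whose Fourier transform $\hat\vartheta$ is non-negative. Since $f$ is smooth,
$$\int f(t)\cos(2^it)\cos(2^jt)\,dt=\tfrac12\mathbf 1\{i=j\}+O(4^{-\max\{i,j\}}).\tag{3.30}$$
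With $\psi=0$, it follows that
$$\Lambda(\Phi)=-\tfrac12\sum_j2^{j(1-\alpha-\beta)}\hat\vartheta(2^j\varepsilon)+O(1).$$
As $\hat\vartheta\ge\cos1$ on $[-1,1]$, the order in (3.28) is attained. Statement (3.6) then gives the matching lower bound for $\|T_n\|_2$.

Finally, keep $X=g(U)$, so that $T_n=T_n(w,g)$ is bilinear. Consider the Banach space of pairs in which $g$ is $\alpha$-Hölder on $[0,1]$, and $w$ is $\beta$-Hölder and vanishes outside the support of $\chi$. Suppose that $T_n$ is bounded in probability for every such pair. Then the closed sets
$$\Big\{(w,g):\sup_n\mathbf P(|T_n(w,g)|>M)\le1/10\Big\},\qquad M=1,2,\dots,$$
cover the space. By Baire's theorem, one of them contains a ball. Bilinearity then gives $\sup_n\mathbf P(|T_n|>4M)\le2/5$ on a ball around the origin.

For smooth pairs, $T_n$ converges in law to $\mathcal N(0,\mathbf{Var}[\psi(U)])$, where $\psi'=wg'$. Hence, in the Hölder norms,
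$$\Big|\int fwg'\Big|\le\|f'\|_2\,(\mathbf{Var}[\psi(U)])^{1/2}\le c\|w\|\,\|g\| .$$
By (3.30), the partial sums in (3.29) with $C=0$ violate this bound. Thus $T_n$ is unbounded in probability for some pair. Adding a constant makes $w$ positive and changes $T_n$ by a term that is bounded in $L_2$. The proof of Theorem 2.5 is complete.
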